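# Muon with Sampled Columns: A Threshold at $2\sqrt d$ and the Optimal Trade-off between Rounds and Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Muon orthogonalizes a rank-$\ell$ sketch of the momentum matrix. The sketch can be Gaussian, or it can be a cheaper *Kaczmarz sketch*, which samples columns by squared norm. The two behave alike in reported experiments. We ask how much alignment column sampling loses in the worst case, and what restores it.

For matrices with smaller dimension $d$, the Gaussian sketch guarantees exactly the fraction $\ell/d$ of the optimal alignment. We show that the Kaczmarz sketch matches this to first order up to a sharp threshold at $\ell=2\sqrt d$. Far above the threshold, its guarantee is asymptotic to $3\cdot2^{-2/3}\ell^{1/3}d^{-2/3}$, however many power iterations are used. Resampling from the residual does help. With $\ell$ columns split over $t$ rounds, the guarantee is
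$$\Theta\Big(\min\Big\{\ell/d,\ \big(\ell^{\,1-2^{-t}}/d\big)^{2/3}\Big\}\Big)$$
with absolute constants. On wide matrices, no rule based on column norms and power iterations does better. When $\ell$ is proportional to $d$, it follows that $\log_2\log_2d\pm O(1)$ rounds are necessary and sufficient to match the Gaussian sketch up to a constant. We also prove convergence of the resulting Muon method under heavy-tailed noise.

## 1 Introduction

Muon [Jordan et al., 2024] minimizes $f:\mathbb R^{m\times n}\to\mathbb R$ by moving along an orthogonalized momentum matrix. With Nesterov momentum and mini-batch size $N$, its update is
$$G_k=\frac1N\sum_{i=1}^NG_k^i,\qquad C_k=\beta C_{k-1}+G_k,\qquad M_k=\beta C_k+G_k,\qquad X_{k+1}=X_k-\eta\,\mathcal T(M_k).\tag{1}$$
Here $G_k^i$ estimates $\nabla f(X_k)$, and $\mathcal T(M)$ approximates the polar factor of $M$. Choudhury et al. [2026] showed that convergence needs little from $\mathcal T$. It suffices that, for some $\gamma<1$,
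$$\|\mathcal T(M)\|_{\rm op}\le1\qquad\text{and}\qquad\mathbb E\langle M,\mathcal T(M)\rangle\ge(1-\gamma)\|M\|_*.\tag{2}$$

Their low-rank construction orthogonalizes $M$ inside the range of $(MM^\top)^hM\Omega$, where $\Omega$ has $\ell$ columns. For Gaussian $\Omega$ they prove (2) with $1-\gamma=d^{-3/2}$, where $d:=\min\{m,n\}$. They also test a Kaczmarz sketch, find that it trains equally well with fewer operations, and leave its analysis open.

This raises a quantitative question. *How much alignment is lost by sampling columns instead of mixing them, and which resource buys it back?* Standard guarantees for column sampling bound a squared Frobenius or spectral error. Condition (2) instead concerns the captured share of the nuclear norm, which can be dominated by singular values that carry almost no Frobenius mass. Table 1 summarizes our answer.

**Table 1.** Worst-case value of $1-\gamma$ with $\ell\le d$ sketch columns. The first row holds for any number $q$ of Newton–Schulz steps. The other rows are limits as $q\to\infty$, attained within a factor of two for $q=O(\log 2\ell)$.

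| Source | Sketch | Rounds | Alignment | Tightness |
|---|---|---|---|---|
| Choudhury et al. [2026] | Gaussian | 1 | $\ge d^{-3/2}$ | not tight |
| Proposition 2.2 | Gaussian | 1 | $\ell/d$ | exact |
| Theorem 3.1 | Kaczmarz | 1 | $(\ell/d)\,\Gamma(\ell/\sqrt d)$ | factor $1+o(1)$ |
| Theorems 3.2, 3.4 | Kaczmarz | $t$ | $\min\{\ell/d,(\ell^{1-2^{-t}}/d)^{2/3}\}$ | absolute constants |

**Main Contributions.**

- *A sharp threshold.* We determine the worst-case alignment of the Kaczmarz sketch to first order, for every $\ell\le d$ and every number of power iterations. It departs from the Gaussian value at $\ell=2\sqrt d$ (Theorem 3.1).
- *Recovery by resampling.* Splitting the same columns over $t$ rounds keeps the order of the arithmetic cost. It extends the range of Gaussian-level alignment to $\ell\asymp d^{1/2},d^{2/3},d^{4/5},\dots$ for $t=1,2,3,\dots$ (Theorem 3.2).
- *Optimality over selection rules.* On wide matrices this trade-off cannot be improved by other sampling weights, greedy selection, sampling without replacement, adaptive batch sizes, or unlimited power iteration (Theorem 3.4).
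- *Convergence.* We obtain a guarantee for (1) with Kaczmarz sketches, the case left open by Choudhury et al. (Theorem 3.6).

**Related Works.** Squared-norm sampling is due to Frieze et al. [2004]; see also Drineas et al. [2006]. Our treatment of $h=0$ uses their second-moment argument. Deshpande et al. [2006] introduced resampling from the residual and showed that the additive Frobenius error decays geometrically in the number of rounds. Chen et al. [2025] analyze the sequential version, and Dong et al. [2023] address redundant samples within a block. Blockwise deflation with power iteration appears in Martinsson and Voronin [2016]. Our algorithm combines these known ingredients, and our contribution is its analysis and the matching impossibility result.

For the range finder of Halko et al. [2011], Epperly and Webber [2026] give sharp Frobenius error bounds, and Chenakkod and Dereziński [2026] combine fast sketches with power iteration. These results concern approximation error rather than (2). Within the Muon literature, He et al. [2025] study low-rank orthogonalization, Amsel et al. [2026] orthogonalize selected rows or columns, and Qian and Richtárik [2026] analyze inexact oracles. Exponents involving $2^{-t}$ are familiar from other problems with limited adaptivity, such as batched bandits [Perchet et al., 2016].

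## 2 (Multi-Round) Kaczmarz Polar Decomposition

Let $M\neq0$ have positive singular values $\sigma_1\ge\dots\ge\sigma_r$. Write
$$p_i:=\sigma_i^2/\|M\|_F^2,\qquad\|M\|_{S_s}^s:=\sum_i\sigma_i^s.$$
Throughout, $1\le\ell\le d$, and $\operatorname{orth}(Y)$ is an orthonormal basis of the range of $Y$.

A *Kaczmarz sketch* of $M$ of size $\ell$ is $\Omega=[e_{c_1},\dots,e_{c_\ell}]$, where the indices are independent and $\mathbb P(c_j=c)=\|Me_c\|^2/\|M\|_F^2$. The customary rescaling of these columns does not affect any range, so we omit it.

Let $\varphi(x)$ be $\frac12(3x-x^3)$ or $\frac18(15x-10x^3+3x^5)$. Its $q$-fold iterate $\varphi_q$ acts on a matrix through the singular values.

> **Algorithm 1: Multi-Round Kaczmarz Polar Decomposition**
>
> **Require:** $M$; sizes $\ell_1,\dots,\ell_t\ge1$ with sum at most $\ell$; integers $h,q\ge0$, with $h\ge1$ if $t\ge2$.
>
> 1. If $M=0$, return $0$. Set $E_0:=M$.
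> 2. For $j=1,\dots,t$, draw a Kaczmarz sketch $\Omega_j$ of $E_{j-1}$ of size $\ell_j$, and set
> $$W_j:=\operatorname{orth}\big((E_{j-1}^\top E_{j-1})^h\Omega_j\big),\qquad E_j:=E_{j-1}(I-W_jW_j^\top).$$
> If $E_{j-1}=0$, take $W_j$ empty.
> 3. Set $W:=[W_1,\dots,W_t]$, $Q:=\operatorname{orth}(MW)$ and $B:=Q^\top M$.
> 4. Return $\mathcal T(M):=Q\,\varphi_q(B/\delta)$, for any $\delta\in[\|B\|_{\rm op},\|B\|_F]$.

For $t=1$ and $\ell_1=\ell$, the matrix $Q$ spans the range of $(MM^\top)^hM\Omega_1$. This is the Kaczmarz algorithm of Choudhury et al., which we call the *one-round method*. For every $t$, the cost is $O((h+1)mn\ell+qn\ell^2)$.

The first proposition reduces (2) to a question about $\|B\|_*$.

**Proposition 2.1.** *For any $Q$ with at most $\ell$ orthonormal columns and $B=Q^\top M\ne0$, the output of Step 4 satisfies $\|\mathcal T(M)\|_{\rm op}\le1$ and*
$$\big(1-\ell(2/3)^q\big)\|B\|_*\le\langle M,\mathcal T(M)\rangle\le\|B\|_*.$$

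We therefore define the *worst-case alignment* of a sketching method as
$$\rho:=\inf_{M\in\mathbb R^{m\times n}\setminus\{0\}}\frac{\mathbb E\|B\|_*}{\|M\|_*}.$$
The following elementary fact is our benchmark.

**Proposition 2.2.** *Every method in which $Q$ has at most $\ell$ columns has $\rho\le\ell/d$. The choice $Q=\operatorname{orth}((MM^\top)^hM\Omega)$ with standard Gaussian $\Omega\in\mathbb R^{n\times\ell}$ has $\rho=\ell/d$ for every $h\ge0$.*

For column sampling, the relevant spectral quantity is
$$\Phi_\ell(M):=\sum_i\sigma_i\,\frac{\ell p_i}{1+\ell p_i},\qquad\Phi_\ell(0):=0.$$

**Proposition 2.3.** *The one-round method satisfies the following.*

1. *If $h\ge1$, then for every $s>0$,*
$$\mathbb E\|E_1\|_{S_s}^s\le\sum_i\sigma_i^s(1-p_i)^\ell,\qquad\mathbb E\|B\|_*\ge\sum_i\sigma_i\big(1-(1-p_i)^\ell\big).$$
*For diagonal $M$, both hold with equality for every $h\ge0$.*
2. *For every $h\ge0$,*
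$$\mathbb E\|B\|_*\ge\Phi_\ell(M)\ge\frac{\|M\|_F}{3+\sqrt d/\ell}.$$

Thus, once a power iteration is used, a diagonal matrix is a worst input among all matrices with its singular values. The case $s=3$ will drive the multi-round analysis.

## 3 Main Theoretical Results

We first treat one round, where the leading constant can be found. We then turn to several rounds, and finally to the convergence of (1).

### 3.1 Warm-up: Analysis for One Round

For $c>0$, define
$$\Gamma(c):=\min_{0<u\le1}\Big\{u+\frac1c\sqrt{\frac{1-u}{u}}\Big\}.$$

**Theorem 3.1.** *For all $d\ge2$, $1\le\ell\le d$ and $h\ge0$, the one-round method satisfies*
$$\frac1{1+13d^{-1/6}}\le\frac{\rho}{(\ell/d)\,\Gamma(\ell/\sqrt d)}\le\frac d{d-1}.$$
*Moreover, $\Gamma(c)=1$ for $c\le2$, $\Gamma(c)<1$ for $c>2$, and $\Gamma(c)\sim3(2c)^{-2/3}$ as $c\to\infty$.*

The asymptotically worst input is diagonal, with one spike above a flat tail that holds a fraction $u$ of $\|M\|_F^2$. Below the threshold the minimizer is $u=1$, so there is no spike. At $\ell=2\sqrt d$ it jumps to $u=1/2$. The spike then absorbs half of the samples while carrying a vanishing share of the nuclear norm. Power iteration cannot undo this, because the sampled coordinates span an invariant subspace.

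The effect is visible at practical sizes. Take $d=768$ and $\ell=210$, as in the nanoGPT experiments of Choudhury et al. For $u=1/6$, the exact formula in Proposition 2.3 gives alignment $0.116$, while the Gaussian sketch guarantees $0.273$ on every input.

### 3.2 Analysis for Several Rounds

A second round removes one spike from the sampling distribution. It may then uncover a larger group of smaller spikes. The next two theorems determine how long this can continue. Define
$$\theta_t:=\min\Big\{\frac\ell d,\ \Big(\frac{\ell^{\,1-2^{-t}}}{d}\Big)^{2/3}\Big\}.$$

**Theorem 3.2.** *Let $t,h\ge1$ and $2^t\le\ell\le d$. Algorithm 1 with $\ell_j=\lfloor2^{j-t-1}\ell\rfloor$ has $\rho\ge\theta_t/33$.*

The proof tracks the Schatten-3 norm of the residual. If little nuclear norm is captured, this norm obeys a square-root recursion. It then becomes too small to account for the nuclear norm that remains.

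The converse applies to a much larger class of methods.

**Definition 3.3.** A *$(t,\ell)$ column method* is given the column norms of $M$. In each of $t$ rounds it names some column indices, at most $\ell$ in total. At the end of the round, for each named index $c$ and all integers $h\ge0$, it receives $(M^\top M)^he_c$ and $M(M^\top M)^he_c$. Its choices may be randomized and may depend arbitrarily on everything received. It outputs a matrix $T$ with $\|T\|_{\rm op}\le1$ whose columns lie in the span of the received vectors $M(M^\top M)^he_c$.

Algorithm 1 is such a method. Its matrices $W_j$ lie in the span of the received vectors $(M^\top M)^he_c$. The column norms of a residual $M(I-WW^\top)$ are determined by those of $M$ together with $W$ and $M^\top MW$.

**Theorem 3.4.** *Let $t\ge1$, $1\le\ell\le d$ and $n\ge d+8\ell^2$. For every $(t,\ell)$ column method, there is a nonzero $M\in\mathbb R^{d\times n}$ with*
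$$\mathbb E\langle M,T\rangle\le180\,\theta_t\|M\|_*.$$
*For Algorithm 1, with any batch sizes and any $h$, the bound $\rho\le180\,\theta_t$ already holds on diagonal $d\times d$ matrices.*

Some condition on the width is needed in the first statement, since a uniformly random set of $\ell$ columns gives alignment at least $\ell/n$. Combining the two theorems and rewriting $\theta_t$ gives the following.

**Corollary 3.5.** *Let $2^t\le\ell\le d$ and $n\ge d+8\ell^2$. Up to absolute constants, the best worst-case alignment of a $(t,\ell)$ column method on $d\times n$ matrices is*
$$\frac\ell d\cdot\min\Big\{1,\ \Big(\frac d{\ell^{\,1+2^{1-t}}}\Big)^{1/3}\Big\}.$$
*For $\ell=\Theta(d)$, this is within a constant factor of the Gaussian value if and only if $t\ge\log_2\log_2d-O(1)$. The same conclusions hold on square matrices for Algorithm 1 with $h\geq 1$ and the best batch sizes.*

### 3.3 Convergence under Heavy-Tailed Noise

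We work in the setting of Choudhury et al. The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, $X_0$ is deterministic, $C_{-1}=0$, and $\Delta:=f(X_0)-\inf f<\infty$. Conditionally on the past, $G_k^1,\dots,G_k^N$ are independent and unbiased, and
$$\mathbb E\big[\|G_k^i-\nabla f(X_k)\|_F^\alpha\mid\text{past}\big]\le\varsigma_0^\alpha+\varsigma_1^\alpha\|\nabla f(X_k)\|_F^\alpha$$
for some $\alpha\in(1,2]$. Each call to Algorithm 1 uses fresh randomness.

**Theorem 3.6.** *Let $q\ge\log_{3/2}(2\ell)$, and consider either of the following cases:*

- *Algorithm 1 with worst-case alignment $\rho$, with $\|\cdot\|=\|\cdot\|_*$ and $a=\rho/2$;*
- *the one-round method, with $\|\cdot\|=\|\cdot\|_F$ and $a=1/(6+2\sqrt d/\ell)$.*

*If $N^{(\alpha-1)/\alpha}\ge32\sqrt\ell\,\varsigma_1/a$, then for all $\eta>0$ and $\beta\in(0,1)$,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(X_k)\|\le\frac1a\left[\frac{2\Delta}{\eta K}+\frac{5L\ell\eta}{1-\beta}+\frac{4\sqrt\ell\,\|\nabla f(X_0)\|_F}{(1-\beta)K}+46\sqrt\ell\,\varsigma_0\Big(\frac{1-\beta}N\Big)^{\frac{\alpha-1}\alpha}\right].$$

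The choices $\eta=K^{-(2\alpha-1)/(3\alpha-2)}$ and $1-\beta=K^{-\alpha/(3\alpha-2)}$ give the rate $K^{-(\alpha-1)/(3\alpha-2)}$, as for the exact polar factor. In the Frobenius case, $\ell=\lceil\sqrt d\rceil$ columns already give $a\ge1/8$.

## 4 Conclusion

Sampling columns by squared norm has the same first-order worst-case alignment as Gaussian mixing up to $2\sqrt d$ columns, and is polynomially worse far beyond that size. Power iterations do not close the gap. Resampling from the residual closes it, up to a constant, in doubly logarithmically many rounds. On wide matrices no column method closes it faster.

# Appendix

## A Preparation Lemmas

The first lemma is the standard consequence of the concavity theorem of Lieb [1973], obtained by iterating Corollary 3.3 of Tropp [2012].

**Lemma A.1.** *For a fixed symmetric matrix $H$ and independent bounded random symmetric matrices $Y_1,\dots,Y_\ell$,*
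$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(H+\sum_j\log\mathbb Ee^{Y_j}\Big).$$

**Lemma A.2.** *Let $\Sigma$ be a positive diagonal matrix, $\mathcal S$ a subspace, and $\Pi_b$ the orthogonal projector onto $\Sigma^b\mathcal S$, for $b\in\mathbb R$. For $i\le\dim\mathcal S$,*
$$\sigma_i(\Sigma\Pi_b)=\max_{\mathcal S'\subseteq\mathcal S,\ \dim\mathcal S'=i}\ \min_{0\ne v\in\mathcal S'}\frac{\|\Sigma^{b+1}v\|}{\|\Sigma^bv\|},$$
*and this quantity is nondecreasing in $b$.*

*Proof.* The formula is the Courant–Fischer principle on $\Sigma^b\mathcal S$. The function $b\mapsto\log\sum_iv_i^2\Sigma_{ii}^{2b}$ is convex, so each ratio is nondecreasing in $b$. ∎

**Lemma A.3.** *Let $M\ne0$ have rank at most $d$. Put*
$$\Phi=\Phi_\ell(M),\qquad y=\min\{\Phi,\|M\|_{S_3}\},\qquad R=\Big(\sum_i\frac{\sigma_i^3}{1+\ell p_i}\Big)^{1/3}.$$
*Then*
$$\|M\|_F\le3\Phi^{1/4}y^{3/4}+\frac{\sqrt d}\ell\Phi,\tag{3}$$
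$$R\le3^{2/3}\ell^{-1/3}\sqrt{\Phi y}+\frac{d^{1/3}}\ell\Phi.\tag{4}$$

*Proof.* Write $F=\|M\|_F$. Since $\sigma_i^2=F^2p_i$, we have $R^3=F^2\Phi/\ell$. Split the vector of singular values as $\sigma=v+w$, where
$$v_i=\frac{\sigma_i\,\ell p_i}{1+\ell p_i},\qquad w_i=\frac{\sigma_i}{1+\ell p_i}.$$
Then $\|v\|_1=\Phi$, $\|v\|_3\le y$ and $\|w\|_3\le R$. Hölder's inequality and the AM–GM inequality give
$$\|v\|_2\le\Phi^{1/4}y^{3/4},\qquad\|w\|_2\le d^{1/6}R=F^{2/3}\Big(\frac{\sqrt d\,\Phi}\ell\Big)^{1/3}\le\frac23F+\frac{\sqrt d\,\Phi}{3\ell}.$$
Now $F\le\|v\|_2+\|w\|_2$ yields (3). For (4), substitute (3) into $R=F^{2/3}(\Phi/\ell)^{1/3}$ and use the subadditivity of $x\mapsto x^{2/3}$. ∎

**Lemma A.4.** *For $h\ge1$, Algorithm 1 satisfies $\|B\|_*\ge\|M\|_*-\|E_t\|_*$.*

*Proof.* The columns of $W_j$ lie in the row space of $E_{j-1}$, which by induction is orthogonal to $W_1,\dots,W_{j-1}$. Hence $W$ has orthonormal columns and $E_t=M(I-WW^\top)$. Since $Q$ spans the range of $MW$,
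$$\|B\|_*\ge\|Q^\top MWW^\top\|_*=\|MWW^\top\|_*\ge\|M\|_*-\|E_t\|_*.\qquad∎$$

## B Missing Proofs of Section 2

Throughout this appendix, $M=U\Sigma V^\top$ is a compact SVD with $\Sigma\in\mathbb R^{r\times r}$.

### B.1 Proof of Proposition 2.1

Both polynomials are nondecreasing on $[0,1]$ and fix $0$ and $1$. This gives the operator-norm bound. Moreover,
$$\langle M,\mathcal T(M)\rangle=\sum_i\sigma_i(B)\,\varphi_q(\sigma_i(B)/\delta)\le\|B\|_*.$$
For the cubic and $x\in[0,1)$,
$$\frac{\varphi(x)}{1-\varphi(x)}=\frac x{1-x}\cdot\frac{3-x^2}{2-x-x^2}\ge\frac32\cdot\frac x{1-x}.$$
The quintic exceeds the cubic by $\frac38x(1-x^2)^2$, so it obeys the same inequality. Iterating gives $1-\varphi_q(x)\le1/(1+(3/2)^qx)$. Each of the at most $\ell$ singular values of $B$ therefore loses at most $\delta(2/3)^q\le(2/3)^q\|B\|_*$. ∎

### B.2 Proof of Proposition 2.2

If $M$ has $d$ singular values equal to one, then $\|B\|_*\le\ell$. This proves $\rho\le\ell/d$.

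For the Gaussian sketch, $\mathcal S=\operatorname{range}(V^\top\Omega)$ is a uniformly random subspace of $\mathbb R^r$ of dimension $\min\{\ell,r\}$. The range of $Q$ is $U\Sigma^{2h+1}\mathcal S$. By Lemma A.2,
$$\|B\|_*=\|\Sigma\Pi_{2h+1}\|_*\ge\|\Sigma\Pi_0\|_*\ge\operatorname{tr}(\Sigma\Pi_0).$$
The last term has expectation $\min\{\ell/r,1\}\|M\|_*\ge(\ell/d)\|M\|_*$. ∎

### B.3 Proof of Proposition 2.3

Let $x_j=U^\top Me_{c_j}/\|Me_{c_j}\|$. These are independent unit vectors in $\mathbb R^r$ with $\mathbb Ex_jx_j^\top=\operatorname{diag}(p)$. Let $\mathcal X$ be their span.

**Part 1.** Since $(M^\top M)^he_c=V\Sigma^{2h-1}U^\top Me_c$, the range of $W_1$ is $V\Sigma^{2h-1}\mathcal X$. The orthogonal complement of $\Sigma^{2h-1}\mathcal X$ in $\mathbb R^r$ is $\Sigma^{1-2h}\mathcal X^\perp$. In the notation of Lemma A.2 with $\mathcal S=\mathcal X^\perp$, we thus have $E_1=U\Sigma\Pi_{1-2h}V^\top$. As $1-2h\le-1$, it follows that $\sigma_i(E_1)\le\sigma_i(\Sigma\Pi_{-1})$.

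Fix $\lambda>0$, and put $H=s\log\Sigma$ and $Z=H-\lambda\sum_jx_jx_j^\top$. For a unit vector $v\in\mathcal X^\perp$, the weighted AM–GM inequality gives
$$\Big(\frac{\|v\|}{\|\Sigma^{-1}v\|}\Big)^s=\Big(\sum_iv_i^2\sigma_i^{-2}\Big)^{-s/2}\le\exp(v^\top Hv)=\exp(v^\top Zv).$$
By Lemma A.2 and the Courant–Fischer principle for $Z$, the number $\sigma_i(E_1)^s$ is at most the $i$-th largest eigenvalue of $e^Z$. Hence $\|E_1\|_{S_s}^s\le\operatorname{tr}e^Z$.

Each $x_jx_j^\top$ is a projector, so
$$\mathbb Ee^{-\lambda x_jx_j^\top}=I-(1-e^{-\lambda})\operatorname{diag}(p).$$
This matrix is diagonal, as is $H$. Lemma A.1 therefore yields
$$\mathbb E\|E_1\|_{S_s}^s\le\sum_i\sigma_i^s\big(1-(1-e^{-\lambda})p_i\big)^\ell.$$
Letting $\lambda\to\infty$ proves the first inequality. The second follows from $s=1$ and Lemma A.4.

If $M$ is diagonal, then $W_1$ and $Q$ span the sampled coordinates for every $h$. The entry corresponding to $\sigma_i$ is missed with probability $(1-p_i)^\ell$, so equality holds.

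**Part 2.** For $h\ge1$, the bound $\mathbb E\|B\|_*\ge\Phi_\ell(M)$ follows from Part 1 and
$$(1-p)^\ell\le1/(1+\ell p).\tag{5}$$

For $h=0$, let $P$ be the projector onto $\mathcal X$. Then
$$\|B\|_*=\|P\Sigma\|_*\ge\operatorname{tr}(P\Sigma)=\sum_i\sigma_i\|Pe_i\|^2.$$
Fix $i$ and put $z=\sum_j\langle x_j,e_i\rangle x_j\in\mathcal X$. We have
$$\mathbb E\langle Pe_i,z\rangle=\ell p_i,\qquad\mathbb E\|z\|^2=\ell p_i+\ell(\ell-1)p_i^2\le\ell p_i(1+\ell p_i).$$
The Cauchy–Schwarz inequality gives $\mathbb E\|Pe_i\|^2\ge\ell p_i/(1+\ell p_i)$, as required.

Finally, the lower bound on $\Phi_\ell(M)$ is (3) with $y\le\Phi$. ∎

## C Missing Proofs of Section 3

### C.1 Proof of Theorem 3.1

Write $c=\ell/\sqrt d$, $g=(\ell/d)\Gamma(c)$ and $\epsilon=d^{-1/6}$.

**The function $\Gamma$.** The objective equals $1$ at $u=1$. For $u<1$, it is below $1$ exactly when $1/c<\sqrt{u(1-u)}$. Such a $u$ exists if and only if $c>2$.

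Next, $u+1/(c\sqrt u)$ has minimum $3(2c)^{-2/3}$, attained at $u=(2c)^{-2/3}$. For large $c$ this bounds $\Gamma(c)$ from above. Any minimizer in the definition of $\Gamma$ therefore tends to zero, so the factor $\sqrt{1-u}$ tends to one. The asymptotic formula follows.

**Upper bound on $\rho$.** Let $M$ be diagonal, with one squared entry $1-u$ and $d-1$ squared entries $u/(d-1)$. By Proposition 2.3 and $1-(1-p)^\ell\le\min\{1,\ell p\}$,
$$\mathbb E\|B\|_*\le\sqrt{1-u}+\frac{\ell u^{3/2}}{\sqrt{d-1}},\qquad\|M\|_*\ge\sqrt{u(d-1)}.$$
The ratio is at most $\frac\ell{d-1}\big(u+c^{-1}\sqrt{(1-u)/u}\big)$. Minimizing over $u$ gives $\rho\le gd/(d-1)$.

**Lower bound on $\rho$.** By Proposition 2.3, it suffices to show
$$g\|M\|_*\le(1+13\epsilon)\,\Phi_\ell(M).\tag{6}$$
Normalize $\|M\|_F=1$ and write $\Phi=\Phi_\ell(M)$.

First suppose $c\ge1$. Call $i$ *light* if $\ell p_i\le\epsilon$, and *heavy* otherwise. Let $u=\sum_{\rm light}p_i$ and $w=\sqrt{1-u}$. By the power-mean inequality, the light terms of $\Phi$ sum to at least
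$$\frac\ell{1+\epsilon}\sum_{\rm light}\sigma_i^3\ge\frac{cu^{3/2}}{1+\epsilon}.$$
A heavy index has $\sigma_i\le w$ and $1/(\ell\sigma_i)\le(\ell\epsilon)^{-1/2}\le\epsilon$. The heavy terms therefore sum to
$$\sum_{\rm heavy}\frac{\sigma_i^2}{\sigma_i+1/(\ell\sigma_i)}\ge\frac{w^2}{w+\epsilon}\ge w-\epsilon.$$
Proposition 2.3 gives $\Phi\ge1/4$. Combining these facts,
$$(1+\epsilon)(1+4\epsilon)\Phi\ge(1+\epsilon)(\Phi+\epsilon)\ge\sqrt{1-u}+cu^{3/2}\ge c\,\Gamma(c)\sqrt u=g\sqrt{du}\ge g\sum_{\rm light}\sigma_i.$$

For heavy indices, $\ell p_i/(1+\ell p_i)\ge\epsilon/2$, so $\sum_{\rm heavy}\sigma_i\le2\Phi/\epsilon$. Evaluating the objective defining $\Gamma$ at $c^{-2/3}$ gives $\Gamma(c)\le2c^{-2/3}$, and hence $g\le2\ell^{1/3}d^{-2/3}\le2\epsilon^2$. Thus
$$g\sum_{\rm heavy}\sigma_i\le4\epsilon\Phi.$$
Adding the light and heavy bounds proves (6), since $(1+\epsilon)(1+4\epsilon)+4\epsilon\le1+13\epsilon$.

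Now suppose $c<1$, and let $\ell'=\lceil\sqrt d\rceil\le\min\{d,2\sqrt d\}$. Then $\Gamma(c)=\Gamma(\ell'/\sqrt d)=1$ and $\Phi_\ell/\ell\ge\Phi_{\ell'}/\ell'$. So (6) for $\ell'$ implies (6) for $\ell$. ∎

### C.2 Proof of Theorem 3.2

Put
$$D=\|M\|_*-\mathbb E\|E_t\|_*,\qquad z_j=\mathbb E\|E_j\|_{S_3}.$$
By Lemma A.4, it suffices to prove $\|M\|_*\le33D/\theta_t$.

Condition on $E_{j-1}$ and apply Proposition 2.3 with $s=1$, together with (5). Taking expectations gives
$$\mathbb E\,\Phi_{\ell_j}(E_{j-1})\le\mathbb E\|E_{j-1}\|_*-\mathbb E\|E_j\|_*.$$
The right-hand sides are nonnegative and sum to $D$. Hence $\mathbb E\,\Phi_{\ell_j}(E_{j-1})\le D$ for each $j$.

Next apply Proposition 2.3 with $s=3$. By (5) and Jensen's inequality, $\mathbb E[\|E_j\|_{S_3}\mid E_{j-1}]$ is at most the quantity $R$ of Lemma A.3 for the matrix $E_{j-1}$ and the size $\ell_j$. Using (4) and then the Cauchy–Schwarz inequality, we obtain
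$$z_j\le3^{2/3}\ell_j^{-1/3}\sqrt{D\min\{D,z_{j-1}\}}+\frac{d^{1/3}}{\ell_j}D.\tag{7}$$
Outcomes with $E_{j-1}=0$ contribute zero throughout.

To solve this recursion, define
$$\omega_j=\max\big\{\ell^{-\frac23(1-2^{-j})},\ d^{1/3}/\ell\big\}.$$
Then $\omega_0\ge1$ and $d^{2/3}\omega_t=1/\theta_t$. Also $\ell^{-1/3}\sqrt{\omega_{j-1}}\le\omega_j$. This is an identity for the first entries of the maxima, and follows from $\ell\le d$ for the second entries.

We claim that $z_j\le32\cdot2^{t-j}\omega_jD$ for $1\le j\le t$. Put $w=2^{t-j}\ge1$. Since $\ell\ge2^t$, we have $\ell_j\ge\ell/(4w)$. Moreover,
$$\min\{D,z_{j-1}\}\le64w\,\omega_{j-1}D.$$
For $j=1$ this follows from $\omega_0\ge1$, and for $j>1$ it is the induction hypothesis. Hence (7) gives
$$z_j\le\big(3^{2/3}(4w)^{1/3}\cdot8\sqrt w+4w\big)\omega_jD\le\big(8\cdot36^{1/3}+4\big)w\,\omega_jD\le32w\,\omega_jD,$$
which proves the claim.

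Finally, Hölder's inequality gives $\|E_t\|_*\le d^{2/3}\|E_t\|_{S_3}$. Since $\theta_t\le1$,
$$\|M\|_*\le D+d^{2/3}z_t\le D+32D/\theta_t\le33D/\theta_t.\qquad∎$$

### C.3 Proof of Theorem 3.4

We use matrices whose nonzero columns are standard basis vectors. *Class $i$* is the set of columns equal to $e_i$. If it has $b_i$ members, it contributes a singular value $\sqrt{b_i}$.

Naming a nonzero column *discovers* its class. The vectors received reveal that class and its positions, and nothing else. The columns of $T$ lie in the span of the discovered $e_i$, so
$$\langle M,T\rangle\le\sum_{i\text{ discovered}}\sqrt{b_i}.\tag{8}$$
In particular, $M=[I_d,0]$ gives a ratio of at most $\ell/d$.

**Part I: Parameters.** Put
$$\Lambda=128\ell,\qquad\kappa_j=\Lambda^{1-2^{1-j}},\qquad A=(d\Lambda\kappa_t)^{1/3}.$$
Then
$$\frac{7A}d=7\Big(\frac{\Lambda^{1-2^{-t}}}d\Big)^{2/3}\le180\Big(\frac{\ell^{\,1-2^{-t}}}d\Big)^{2/3}.$$
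It remains to find an input with ratio at most $7A/d$. If $A>\ell$, the input $[I_d,0]$ already works, so assume $A\le\ell$.

Under this assumption, $\kappa_t=A^3/(d\Lambda)\le\ell/128$. We have $\kappa_1=1$ and $\kappa_{j+1}^2=\Lambda\kappa_j$. Therefore $\kappa_{j+1}/\kappa_j=\Lambda/\kappa_{j+1}\ge128^2$ for $j<t$. For $1\le j\le t$, define
$$a_j=2^{j-t}A/\kappa_j,\qquad\mu_j=\kappa_ja_j^2.$$
Both sequences decrease by at least a factor of two at each step. Direct substitution gives
$$a_{j+1}^2=\frac{\mu_j}{32\ell},\qquad a_t=\frac A{\kappa_t}\ge1,\qquad\mu_t=\frac{d\Lambda}A\ge128\ell,\qquad\mu_1\le\ell^2.\tag{9}$$

**Part II: The input.** For $j\le t$, *level $j$* consists of $k_j=\lceil\kappa_j\rceil\le2\kappa_j$ classes. Each has $n_j=\lceil a_j^2\rceil\le2a_j^2$ columns. The levels use at most $4\kappa_t<d$ classes. Each of the remaining classes, out of $d$ in total, is a *singleton* with one column.

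There are at most $d+4\sum_j\mu_j\le d+8\ell^2$ nonzero columns. Arrange them in uniformly random order and append zero columns. Every singular value is at least one, so $\|M\|_*\ge d$. The levels together contribute at most
$$\sum_jk_j\sqrt{n_j}\le2\sqrt2\sum_j2^{j-t}A\le4\sqrt2\,A\tag{10}$$
to (8). It remains to count discovered singletons.

**Part III: Each level hides the later ones.** Fix the method's random seed. Given the history at the start of a round, the columns of the undiscovered classes are uniformly arranged in the remaining nonzero positions. Expose the distinct positions of this kind named in the round one at a time. There are at most $\ell$ exposures over all rounds.

Let $\mathcal E_i$ be the event that at least $k_i/2$ classes of level $i$ are undiscovered at the start of round $i$. The event $\mathcal E_1$ always holds. On $\mathcal E_i$, each exposure in round $i$ is uniform over at least $\mu_i/2-\ell\ge\mu_i/4$ columns. By (9), its conditional probability of lying in level $j>i$ is at most
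$$\frac{4k_jn_j}{\mu_i}\le\frac{8k_ja_j^2}{\mu_{j-1}}=\frac{k_j}{4\ell}.$$
Its conditional probability of being a singleton is at most $4d/\mu_t=A/(32\ell)$.

Let $Z_j$ count the level-$j$ exposures in those rounds $i<j$ for which $\mathcal E_i$ holds. Then $Z_j$ is stochastically dominated by a $\operatorname{Binomial}(\ell,k_j/(4\ell))$ variable. Chebyshev's inequality gives $\mathbb P(Z_j>k_j/2)\le4/k_j$. If $\mathcal E_j$ is the first event to fail, then $Z_j>k_j/2$. Hence
$$\mathbb P(\text{some }\mathcal E_j\text{ fails})\le\sum_{j=2}^t\frac4{\kappa_j}\le\frac8{\sqrt\Lambda}\le\frac1{\sqrt\ell}.$$

The expected number of discovered singletons is therefore at most $A/32+\sqrt\ell$. Since $A^3\ge d\Lambda\ge\ell^2$, we have $\sqrt\ell\le A$. Together with (8) and (10), this gives
$$\mathbb E\langle M,T\rangle\le\Big(4\sqrt2+\frac{33}{32}\Big)A\le\frac{7A}d\|M\|_*.$$
Average over the seed. Some fixed ordering of the columns then satisfies the same bound.

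For Algorithm 1, $\|B\|_*$ equals the right-hand side of (8). In each round it samples the undiscovered classes with probabilities proportional to $b_i$. It behaves identically on the $d\times d$ matrix $\operatorname{diag}(\sqrt{b_i})$, which proves the last assertion. ∎

### C.4 Proof of Theorem 3.6

We follow the descent argument of Choudhury et al., keeping track of the rank of the update. Write
$$\nabla_k=\nabla f(X_k),\qquad\xi_k=G_k-\nabla_k,\qquad S_k=(1-\beta)M_k-\nabla_k,\qquad\tau=\frac{\alpha-1}\alpha.$$
Propositions 2.1 and 2.3 give $\|\mathcal T(M)\|_F\le\sqrt\ell$ and, for every $M$,
$$a\|M\|\le\mathbb E\langle M,\mathcal T(M)\rangle\le\sqrt\ell\,\|M\|_F.$$
Averaging over the sketch at step $k$ therefore yields
$$\mathbb E\langle\nabla_k,\mathcal T(M_k)\rangle\ge a\|\nabla_k+S_k\|-\sqrt\ell\,\|S_k\|_F\ge a\|\nabla_k\|-2\sqrt\ell\,\|S_k\|_F.$$
By smoothness and telescoping,
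$$\frac aK\sum_{k<K}\mathbb E\|\nabla_k\|\le\frac\Delta{\eta K}+\frac{L\ell\eta}2+\frac{2\sqrt\ell}K\sum_{k<K}\mathbb E\|S_k\|_F.\tag{11}$$

Unrolling (1) gives $(1-\beta)M_k=\sum_{s\le k}w_{k,s}G_s$, where $w_{k,k}=1-\beta^2$ and $w_{k,s}=(1-\beta)\beta^{k+1-s}$ for $s<k$. These weights satisfy
$$\sum_sw_{k,s}=1-\beta^{k+2},\qquad\sum_kw_{k,s}\le1,\qquad\Big(\sum_sw_{k,s}^\alpha\Big)^{1/\alpha}\le\big(\max_sw_{k,s}\big)^\tau\le\sqrt2\,(1-\beta)^\tau.$$
Consequently,
$$S_k=\sum_sw_{k,s}\xi_s+\Big[\sum_sw_{k,s}(\nabla_s-\nabla_k)+\beta^{k+2}(\nabla_0-\nabla_k)\Big]-\beta^{k+2}\nabla_0.$$
Since $\|\nabla_s-\nabla_k\|_F\le(k-s)L\eta\sqrt\ell$, the bracket has Frobenius norm at most
$$L\eta\sqrt\ell\sum_{j\ge1}j(1-\beta)\beta^{j+1}\le\frac{L\eta\sqrt\ell}{1-\beta}.$$

For the first term we use the weighted noise bound in Appendix A of Choudhury et al. [2026], with its constant rounded up. Under the noise assumption of Section 3.3, if each $\mathbb E\|\nabla_s\|_F^\alpha$ is finite, then for deterministic $w_s\ge0$,
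$$\mathbb E\Big\|\sum_sw_s\xi_s\Big\|_F\le\frac8{N^\tau}\Big[\varsigma_0\Big(\sum_sw_s^\alpha\Big)^{1/\alpha}+\varsigma_1\sum_sw_s\,\mathbb E\|\nabla_s\|_F\Big].$$
The moment condition holds because the steps are bounded. Therefore
$$\frac1K\sum_{k<K}\mathbb E\|S_k\|_F\le\frac{L\eta\sqrt\ell}{1-\beta}+\frac{\|\nabla_0\|_F}{(1-\beta)K}+8\sqrt2\,\varsigma_0\Big(\frac{1-\beta}N\Big)^\tau+\frac{8\varsigma_1}{N^\tau K}\sum_{k<K}\mathbb E\|\nabla_k\|_F.$$
Insert this into (11). We have $\|\cdot\|_F\le\|\cdot\|$ and $16\sqrt\ell\,\varsigma_1/N^\tau\le a/2$, so the last term is absorbed by half of the left-hand side. Multiplying by $2/a$ and using $32\sqrt2<46$ completes the proof. ∎

## D Limitations

Our results are worst-case statements in exact arithmetic, and we ran no training experiments. The alignments measured by Choudhury et al. on actual momentum matrices are well above the worst case for both sketches. Theorem 3.4 limits a single call to the polar routine. It is not a lower bound on optimizer iterations, and it does not cover information carried between iterations, such as error feedback. For general column methods with $d<n<d+8\ell^2$, we have not determined the optimal dependence on $n$.
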